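# Non-stationary Reinforcement Learning with Few Copies of the Base Algorithm: An Optimal Memory–Regret Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MASTER reduction of Wei and Luo (2021) attains optimal dynamic regret by pausing and resuming nested copies of a stationary learning algorithm. We determine what is attainable when only $k$ copies can be stored at a time. Suppose the base algorithm has regret $c\sqrt t$ and the $T$ rounds consist of $L\ge2$ stationary pieces. For each fixed $k$, the optimal expected dynamic regret is
$$\widetilde\Theta\big((c^2L)^{1-\alpha_k}T^{\alpha_k}\big),\qquad \alpha_k=\frac{4^k+2}{2\cdot4^k+1}=\frac23,\ \frac6{11},\ \frac{22}{43},\ \dots$$
The upper bound needs no knowledge of $L$. The lower bound also holds for arbitrary algorithms whose memory is slightly too small for $k+1$ copies. For high-probability guarantees against one change, the optimal exponent is instead $2^k/(2^{k+1}-1)$. Thus $\Theta(\log\log T)$ copies are necessary and sufficient for the guarantee of MASTER. In contrast, one copy suffices for the optimal rate $\Delta^{1/3}T^{2/3}$ under an unknown amount of change $\Delta\ge1$.

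## 1 Introduction

A general way to learn in a changing environment is to wrap an algorithm designed for a fixed one. The MASTER reduction of Wei and Luo (2021) does this for many bandit and reinforcement learning problems. Its dynamic regret is $\widetilde O(\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\})$, and it needs neither the number $L$ of stationary pieces nor the total amount $\Delta$ of change.

MASTER runs a long instance of the base algorithm, interrupts it with shorter instances that look for changes, and interrupts these in turn. An interrupted instance is resumed later, so it has to be stored. Deep nests are unlikely, but up to $\log_2T+1$ instances can be alive together, and each may hold a large table or model. We therefore ask: *what is the best dynamic regret when only $k$ instances can be stored?*

One might guess that two instances suffice, one to exploit and one to test, or that every time scale needs its own. Neither is true. We find the optimal exponent for every $k$, and it approaches $1/2$ geometrically. To our knowledge, this question has not been studied before.

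**Table 1.** Results and comparisons, omitting logarithms and the dependence on the base algorithm. The first two rows were proved for particular base algorithms. Here $\beta_k=2^k/(2^{k+1}-1)$.

| Copies | Algorithm | Dynamic regret | Required knowledge |
|---|---|---|---|
| 1 | Periodic restarts (Besbes et al., 2014) | $\Delta^{1/3}T^{2/3}+\sqrt T$ | $\Delta$ |
| 1 | Bandit-over-bandit (Cheung et al., 2022) | $\Delta^{1/3}T^{2/3}+T^{3/4}$ | |
| $\le\log_2T+1$ | MASTER | $\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\}$ | |
| $k$ | **Theorem 1(a)**, in expectation | $L^{1-\alpha_k}T^{\alpha_k}$, tight for all $L\ge2$ | |
| $k$ | **Theorem 1(b)**, with high probability | $L^{1-\beta_k}T^{\beta_k}$, tight for $L=2$ | |
| $\lceil\log_2\log_2T\rceil$ | **Theorem 1(b)** | same as MASTER | |
| 1 | **Theorem 3** | $(1+\Delta)^{1/3}T^{2/3}$ | |

**Applications and comparisons.** Our upper bounds apply to all seven bandit and episodic base algorithms listed by Wei and Luo. For instance, two copies of OFUL give regret $\widetilde O((d^2L)^{5/11}T^{6/11})$ for $d$-dimensional linear bandits.

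Wei and Luo observe that fixed-period restarts yield only $L^{1/3}T^{2/3}$. The case $k=1$ of our lower bound shows that no black-box restart rule does better, however adaptive. For the $\Delta$ bound, on the other hand, restarts alone remove the $T^{3/4}$ term of bandit-over-bandit tuning.

Detection-based wrappers such as DARLING (Gerogiannis et al., 2026) attain $\sqrt{LT}$ with one copy. They probe with policies of their own and assume reachability and well-separated changes, so they do not conflict with our lower bound. That paper also objects to a conditioning step in the analysis of MASTER. Our proofs do not rely on that analysis.

**Other related work.** The closest work concerns full-information learning. There, Hazan and Seshadhri (2009) and György et al. (2012) prune the set of running instances, and Lu and Hazan (2022) use doubly exponential lifetimes to keep about $\log\log T$ of them. All instances can be updated in every round in that setting, so pausing does not arise.

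Memory–regret trade-offs are known for prediction with experts (Peng and Rubinstein, 2023). The exponents $\beta_k$ also occur in batched bandits (Gao et al., 2019) and multi-pass streaming bandits (Agarwal et al., 2022). We do not know of an earlier appearance of $\alpha_k$.

Our schedule modifies that of Wei and Luo, which builds on Auer et al. (2019) and Chen et al. (2019). Wang (2022) observed that average rewards can supply the optimistic estimates in MASTER, and Gerogiannis et al. (2024) study restarts at geometric times. Our test is the intersection-of-confidence-intervals rule (Goldenshluger and Nemirovski, 1997). Our lower bound hides a change where the learner is not looking, as in Garivier and Moulines (2011). Its extension to bits uses the compression argument of Dwork et al. (2005).

## 2 Problem Setting, Main Results, and High-level Ideas

Fix $\delta\le T^{-2}$. The notation $\widetilde O$ hides powers of $\log(T/\delta)$. In the theorems below, the hidden factors do not depend on $k$.

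### 2.1 Problem setting

We use the framework of Wei and Luo. Functions $f_1,\dots,f_T:\Pi\to[0,1]$ on a policy set $\Pi$ are fixed in advance. In round $t$, the learner picks $\pi_t$ and receives a reward $R_t\in[0,1]$ with mean $f_t(\pi_t)$, possibly with other feedback. Given $\pi_t$, these observations are independent of the past. With $f_t^\star=\max_\pi f_t(\pi)$, the dynamic regret is $\text{D-Reg}=\sum_t(f_t^\star-R_t)$.

**Non-stationarity measure.** A non-stationarity measure is a function with $\Delta(t)\ge\|f_t-f_{t+1}\|_\infty$. Write $\Delta_{[s,e]}=\sum_{t=s}^{e-1}\Delta(t)$, $\Delta=\Delta_{[1,T]}$, and $L=1+|\{t<T:\Delta(t)\ne0\}|$.

**Base algorithm and requirements.** Let $\bar R_n$ be the average of the first $n$ rewards of an instance of the base algorithm ALG.

**Assumption 1.** There are a known $c\ge1$ and a non-stationarity measure with the following property. If a new instance is played on fixed rounds $t_1<t_2<\cdots$, then with probability at least $1-\delta/T$,
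$$|\bar R_n-f^\star_{t_1}|\le c/\sqrt n\qquad\text{for all $n$ with }\Delta_{[t_1,t_n]}\le c/\sqrt n .$$

This follows from the assumption of Wei and Luo. They require estimates $\tilde f_n$ and a non-increasing $\rho$ such that, whenever $\Delta_{[t_1,t_n]}\le\rho(n)$, with high probability
$$\tilde f_n\ge\min_{i\le n}f^\star_{t_i}-\Delta_{[t_1,t_n]},\qquad \frac1n\sum_{i\le n}(\tilde f_i-R_{t_i})\le\rho(n)+\Delta_{[t_1,t_n]}.$$
These give $\bar R_n\ge f^\star_{t_1}-4\rho(n)$, while Azuma's inequality gives $\bar R_n\le f^\star_{t_1}+\rho(n)+\widetilde O(1/\sqrt n)$. If $n\rho(n)=c_1\sqrt n+c_2$, then Assumption 1 holds with $c=\widetilde O(c_1+\sqrt{c_2})$ after multiplying the measure by $c/c_1$.

Fix a partition of $[T]$ into the fewest intervals $I$ with $\Delta_I\le c/\sqrt{|I|}$. We call these intervals *segments* and denote their number by $\bar L$. Then
$$\bar L\le\min\big\{L,\ 1+2(\Delta/c)^{2/3}T^{1/3}\big\}.\tag{1}$$
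For the second bound, build a partition greedily. Extending any interval but the last by one round gives drift above $c/\sqrt{2|I|}$. So these intervals satisfy $\sum|I|^{-1/2}\le\sqrt2\Delta/c$, and Hölder's inequality gives (1).

**Memory.** A *$k$-copy reduction* has $k$ slots. Before each round, it may overwrite slots with new instances or with duplicates of other slots. It then selects one slot, whose instance chooses the policy and receives the feedback. The reduction sees the rewards, may randomize, and has unlimited memory of its own.

An *$S$-bit learner* is any algorithm that carries at most $S$ bits between rounds. It sees all feedback, knows the round number, and has free access to a random string.

### 2.2 Main results

Our reduction, $k$-MASTER, has a *damped* and a *flat* variant.

**Theorem 1.** Under Assumption 1, $k$-MASTER is a $k$-copy reduction that knows neither $L$ nor $\Delta$ and has the following guarantees.

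(a) The damped variant satisfies $\mathbb E[\text{D-Reg}]=\widetilde O\big((30\log_2(2T))^{k-1}(c^2\bar L)^{1-\alpha_k}T^{\alpha_k}\big)$.

(b) The flat variant satisfies $\text{D-Reg}=\widetilde O\big((c^2\bar L)^{1-\beta_k}T^{\beta_k}\big)$ with probability at least $1-2\delta$.

For $k=\lceil\log_2\log_2T\rceil$, we have $T^{\beta_k}\le\sqrt{2T}$. By (1), part (b) then gives both of MASTER's rates at once.

**Theorem 2.** Let $c\ge1$, $L\ge2$, $T\ge\max\{4,c^2L\}$, $1\le k<T$, and $M\ge8\log_2T$. There are a family of environments with at most $L$ stationary pieces, and a base algorithm that stores one $M$-bit string and satisfies Assumption 1 on this family, such that the following holds. For every $k$-copy reduction, and for every $S$-bit learner with $S\le(k+1)(M-8\log_2T)$:

(a) Some environment gives $\mathbb E[\text{D-Reg}]\ge\frac1{768}(c^2L)^{1-\alpha_k}T^{\alpha_k}$.

(b) Some environment with at most two pieces gives $\text{D-Reg}\ge\frac1{128}c^{2-2\beta_k}T^{\beta_k}$ with probability at least $1/(2T^2)$.

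Since $\alpha_k=\frac12+\frac3{4^{k+1}+2}$, expected regret $\sqrt T\,\mathrm{polylog}(T)$ against one change requires $k\ge(\frac12-o(1))\log_2\log T$. For $k\ge2$, the two criteria differ polynomially. With two copies, the rates are $T^{6/11}$ and $T^{4/7}$.

Besides its instances, $k$-MASTER stores $O(k)$ numbers. Each needs $O(\log T)$ bits if rewards are rounded to multiples of $1/T$, which at most doubles $c$. On the family of Theorem 2, it therefore uses $kM+O(k\log T)$ bits. So for $M\gg k\log T$, the optimal exponent among *all* algorithms is a step function of memory.

**Theorem 3.** Under Assumption 1, a one-copy reduction that does not know $\Delta$ satisfies $\text{D-Reg}=\widetilde O\big((c^2(1+\Delta))^{1/3}T^{2/3}\big)$ with probability at least $1-2\delta$.

The term $1+\Delta$ cannot be improved for small $\Delta$, because the environments of Theorem 2 with $L=2$ have $\Delta\le1$.

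### 2.3 High-level ideas

The following informal calculation explains the exponents. Take $c=1$, one change, and target regret $B$. An instance played $n$ times costs $\sqrt n$, so most rounds must belong to instances of length at least $N=(T/B)^2$.

A rise of $1/\sqrt n$ in the optimal reward may be visible only to an instance that starts after it and is played $n$ times. Such an instance is therefore needed every $B\sqrt n$ rounds. Hence an instance of length $w$ must be interrupted by one of length $(w/B)^2$. Starting from $N$, this map must bring the length below one within $k$ steps, which gives $B=T^{\beta_k}$.

In expectation, rare situations can tolerate longer delays. If a nest of instances occupies a fraction $\phi$ of all rounds, it can test $1/\phi$ times less often, so $w$ maps to $(\phi w/B)^2$. Only one interruption of this length is needed per instance, which keeps $\phi\approx w/N$. The map becomes $w\mapsto(w^2/(NB))^2$. It is quartic rather than quadratic, and gives $B=T^{\alpha_k}$.

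## 3 Algorithm

Set $a=(4^k+2)/3$ in the damped variant and $a=2^k$ in the flat one. Let $\gamma=a/(2a-1)$, which equals $\alpha_k$ or $\beta_k$ respectively.

### 3.1 $k$-MALG: A Multi-scale Schedule of Bounded Depth

A *block* consists of $m\ge c^2$ rounds, where $m$ is a power of two. Define
$$B=c^2(m/c^2)^\gamma,\qquad N=(cm/B)^2,\qquad x(n)=\frac{c\sqrt n}{4B}.$$
Each scheduled interval $P$ has an instance, a nominal length $n_P$, and a weight $\phi_P$. Put $p_P(n)=\phi_P\,x(n)$. A power of two $n$ is *admissible in $P$* if
$$c^2\le n\le p_P(n)\,n_P .$$

**Procedure 1 ($k$-MALG).**

1. Schedule the whole block as the *root*, with nominal length $N$ and weight 1. Before each round, independently with probability $1/N$, replace its instance by a new one.
2. Visit the proper dyadic subintervals $J$ from longest to shortest. Draw an independent uniform $\omega_J\in[0,1]$, and let $P$ be the shortest scheduled interval containing $J$. If $|J|$ is admissible in $P$ and $\omega_J\le p_P(|J|)$, schedule $J$ as a *child* of $P$. Set $n_J=|J|$, and set $\phi_J=\phi_P\,p_P(|J|)$ (damped) or $\phi_J=1$ (flat).
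3. In each round, play the instance of the shortest scheduled interval containing it.

Admissibility says that a length is used inside $P$ only if about one child of that length, or more, is expected. The decision about $J$ can be postponed until $J$ begins, so the schedule need not be stored.

The *cost* $\Gamma$ of a schedule is the sum of $c\sqrt j$ over its instances, where $j$ is the number of rounds assigned to the instance. An *$n$-cell* is a dyadic subinterval of length $n$. It is *fresh* if it contains the first $n/4$ rounds of some instance. For a set $D$ of $n$-cells, let $Z(D)$ count its members in time order, up to and including the first fresh one. If none is fresh, let $Z(D)=|D|$.

**Lemma 4.** Let $\ell\ge1$.

(i) Every round lies in at most $k$ scheduled intervals.

(ii) With probability at least $1-e^{-\ell}$, $\Gamma=O(B\ell\log(2m))$. In particular, $\mathbb E[\Gamma]=O(B\log(2m))$.

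(iii) Fix a power of two $n\in[4c^2,N]$ and a set $D$ of $n$-cells. In the damped variant, $\mathbb E[Z(D)]\le16(30\log_2m)^{k-1}/x(n)$. In the flat variant, $Z(D)=O(\ell/x(n))$ with probability at least $1-e^{-\ell}$.

The proof is in Appendix A.

### 3.2 $k$-MASTER: Adding a Stationarity Test

**Algorithm 2 ($k$-MASTER).**

1. Start an *epoch*: set $\mathcal V=[0,1]$, and let $m$ be the least power of two with $m\ge c^2$.
2. Discard all instances and run Procedure 1 on the next $m$ rounds. After each round, intersect $\mathcal V$ with $[\bar R_j-2c/\sqrt j,\ \bar R_j+2c/\sqrt j]$, where the active instance has now been played $j$ times. If $\mathcal V$ becomes empty, go to step 1 immediately.
3. Double $m$ and go to step 2.

At most $T$ instances are played, and their planned rounds are independent of their own observations. So, with probability at least $1-\delta$, all of them obey the conclusion of Assumption 1. Call this event $\mathcal E$.

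Consider a block, and let $U=\max\mathcal V$ at its start. Let $D_n$ be the set of $n$-cells that lie within one segment and contain a round with $f_t^\star>U+7c/\sqrt n$. These sets are determined *before* the block's schedule is drawn, so Lemma 4 applies to them. Put
$$\Xi=\Gamma+\sum_nc\sqrt n\,Z(D_n),$$
where the sum is over powers of two $n\in[4c^2,N]$.

**Lemma 5.** Let $\mathcal J$ be the executed part of a block. Let $\Gamma'$ be the cost of the preceding block of its epoch, or zero if there is none. On $\mathcal E$,
$$\sum_{t\in\mathcal J}(f_t^\star-R_t)=O\Big(B+\Gamma'+\Xi+c\log(2m)\sum_{\text{segments }I}\sqrt{|I\cap\mathcal J|}\Big).$$

Appendix B proves this lemma, and Appendix C sums it over blocks to obtain Theorem 1.

## 4 Lower Bound

### 4.1 A Problem in Which Progress Has to Be Stored

Let $\Pi=\{\mathsf{new}\}\cup\{0,1\}^M$. An environment has $T^2$ distinct hidden *keys* $y_{b,i}\in\{0,1\}^M$, for $b\in[T]$ and $2\le i\le T+1$. The keys with first index $b$ form *chain* $b$. Playing $\mathsf{new}$ in round $b$ returns $y_{b,2}$. Playing $y_{b,i}$ with $i\le T$ returns $y_{b,i+1}$. Other plays return nothing. The base algorithm plays $\mathsf{new}$ once and then always plays the last key it received.

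Rewards are deterministic. Put $r(i)=\frac12-\frac18\min\{1,c/\sqrt i\}$ for $i\le T$, and $r(T+1)=\frac12$. The horizon is divided into windows, and each window $\mathcal W$ has one of the following types.

- **Plain.** The policy $\mathsf{new}$ pays $r(1)$, each key $y_{b,i}$ with $b\in\mathcal W$ pays $r(i)$, and all other strings pay zero.
- **Type $(s,n)$**, for $s\in\mathcal W$ and real $n\ge c^2$. Rewards are as in a plain window, with one exception. From round $s$ on, the keys with $b\in\mathcal W$, $b\ge s$ and $i>\min\{\lceil n\rceil,T\}$ pay $\frac12+\frac c{8\sqrt n}$.

Take $\Delta(t)=2\|f_t-f_{t+1}\|_\infty$. This is at least 1 at a window boundary, so Assumption 1 is trivial once an instance crosses one. Within a window, the $i$-th reward of an instance is within $c/(2\sqrt i)$ of $f^\star_{t_1}$. Averaging verifies Assumption 1.

The assumption of Wei and Luo holds too, with $\rho(n)=2c/\sqrt n$, $\tilde f_1=1$ and $\tilde f_{i+1}=\min\{1,R_{t_i}+c/(2\sqrt i)\}$. These estimates are functions of the rewards, so showing them to a reduction would not help it.

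### 4.2 Bounded Memory Forces Long Waits

A *pattern* is a partition of a window of $m\ge c^2$ rounds into sets called *threads*. It has *width* at most $k$ if, for every $t$, at most $k$ threads contain both a round $\le t$ and a round $>t$. Its cost $\Lambda$ is the sum of $\min\{j,c\sqrt j\}$ over the thread sizes $j$.

Let $W_n(s)$ be the length of the shortest interval $[s,e]$ that contains the first $\lceil n\rceil$ rounds of some thread. If there is no such interval, $W_n(s)$ is the number of rounds from $s$ to the end of the window.

**Lemma 6.** Let $\gamma\in\{\alpha_k,\beta_k\}$ and $B_0=c^2(m/c^2)^\gamma/16$. There is a set $\mathcal N$ of at most $k$ numbers, all at least $64c^2$, with the following property.

(a) For $\gamma=\alpha_k$, every random pattern of width at most $k$ has $\mathbb E[\Lambda]>B_0$, or has $\mathbb E[W_n(s)]>B_0\sqrt n/c$ for some $s$ and some $n\in\mathcal N$.

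(b) For $\gamma=\beta_k$, every pattern of width at most $k$ has $\Lambda>B_0$, or has $W_n(s)>B_0\sqrt n/c$ for some $s$ and some $n\in\mathcal N$.

In the application, a thread consists of the rounds spent on one chain. A large cost causes regret in a plain window, and a long wait causes regret in a window of type $(s,n)$. Appendix D gives the details.

## 5 Extension to Unknown Drift with a Single Copy

A *guarded run* plays ALG on consecutive rounds. It replaces the instance whenever that instance's own intervals $[\bar R_j-c/\sqrt j,\ \bar R_j+c/\sqrt j]$ cease to have a common point. The next algorithm uses one extra restart per period, at a random time, to estimate its own regret.

**Algorithm 3.** For $\widehat\Delta=1,2,4,\dots$, run a *phase* made of windows of length $m=\lceil(cT/\widehat\Delta)^{2/3}\rceil$. In each window:

1. Let $v$ be the average reward of the preceding window of this phase, or 1 if there is none.
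2. Draw a uniform round $\tau$ of the window. Use one guarded run before $\tau$ and a new one from $\tau$ on.
3. Let $A_n$ be the average reward on $[\tau,\tau+n-1]$. Record $Y=\max_n[A_n-v-3c/\sqrt n]_+$, maximizing over the $n$ that fit in the window.

End the phase once its recorded values sum to more than $\widehat\Delta$.

The sum of the $Y$'s is $O(\Delta)$, so the guess never becomes too large. This sum also controls the regret of the phase, so a guess that is too small does little harm. Appendix E proves Theorem 3.

## 6 Conclusion and Future Directions

The paused instances in MASTER are necessary for its $\sqrt{LT}$ bound, and each additional one divides the excess exponent by about four. They are not necessary for its $\Delta^{1/3}T^{2/3}$ bound when $\Delta\ge1$.

We have shown the high-probability bound to be tight only for a constant number of changes. Rare long waits should average out when $L$ is large, and the exact rate there is open. Our lower bound uses a problem built for the purpose, and particular problems may need less memory. Finally, we have not treated infinite-horizon MDPs, where resuming an instance has a cost of its own.

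## Appendix A. Analysis of the Schedule

Put $\mu=m/c^2\ge1$ and $\xi=x(N)=\mu^{1-2\gamma}/4\le1/4$. Since $x(n)^2$ is proportional to $n$, a length $n\ge c^2$ is admissible in $P$ exactly when
$$x(n)\le\phi_P\,x(n_P)^2.\tag{2}$$
By induction, weights are at most 1, nominal lengths decrease along a nest, and admissible lengths have $x(n)\le1/16$. Hence
$$\sum_{n\text{ admissible in }P}p_P(n)\le\frac1{16(1-2^{-1/2})}<\frac14.\tag{3}$$
So each round of $P$ is covered by a child with probability at most $1/4$. By Markov's inequality, any fixed set of rounds of $P$ is at most half covered with probability at least $1/2$.

**Proof of Lemma 4(i).** Give the root depth 1. In the flat variant, (2) gives $x(n_P)\le\xi^{2^{d-1}}$ at depth $d$.

In the damped variant, let $a_1=1$ and $a_{d+1}=4a_d-2$, so that $a_{k+1}=a$. We claim that $x(n_P)\le\xi^{a_d}$ and $\phi_P\le\xi^{2a_d-2}$ at depth $d$. This holds for the root. For a child $J$ of $P$, (2) gives $x(n_J)\le\xi^{4a_d-2}$, and then $\phi_J=\phi_P^2\,x(n_J)\le\xi^{8a_d-6}=\xi^{2a_{d+1}-2}$.

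In both variants, a length $n$ that is admissible in an interval of depth $k$ would therefore satisfy
$$x(n)\le\xi^a=4^{-a}\mu^{-\gamma}<\mu^{-\gamma}/4=x(c^2).$$
This contradicts $n\ge c^2$. ∎

**Proof of Lemma 4(ii).** The number of root replacements is binomial with mean $m/N$. The number of other scheduled intervals of length $n$ is at most the number of $n$-cells with $\omega_J\le x(n)$, which is binomial with mean $mx(n)/n$.

Let $\ell'=\ell+\ln(2+\log_2m)$. By Chernoff's bound, with probability at least $1-e^{-\ell}$, each of these counts is at most twice its mean plus $2\ell'$. Applying Cauchy–Schwarz to the root's instances gives
$$\Gamma\le c\sqrt{m(1+2m/N+2\ell')}+\sum_{n=1,2,4,\dots,m}\Big(\frac{c^2m}{2B}+2\ell'c\sqrt n\Big).$$
The claim follows from $cm/\sqrt N=B$ and $c^2m\le B^2$. ∎

**Proof of Lemma 4(iii).** *Case 1: $n$ is not admissible in the root.* Then $n/N>x(n)$, and all scheduled intervals other than the root are shorter than $n$. A cell is fresh if three things happen:

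- the root instance is replaced in the first half of the cell;
- it is not replaced in the second half;
- children cover at most half of the second half.

Since $n\le N$, this has probability at least $\frac n{4N}\cdot\frac12\cdot\frac12\ge x(n)/16$, independently across cells. So $Z(D)$ is dominated by a geometric variable with mean $16/x(n)$, and both claims follow.

*Case 2: $n$ is admissible in the root.* We now count a cell as fresh only if it is scheduled and at most half covered by its children. This can only increase $Z(D)$.

Condition on a scheduled interval $P$ in which $n$ is admissible, together with its weight. In the flat variant, take $P$ to be the root. Let $D$ be a fixed set of cells in $P$, and put $q=p_P(n)$.

Call a dyadic $J\subset P$ a *shadow* if $|J|>n$, $|J|$ is admissible in $P$, and $\omega_J\le p_P(|J|)$. In the flat variant, require also that $|J|<n/q$.

Consider a cell that lies in no shadow. In the damped variant, the shortest scheduled interval strictly containing it is $P$. In the flat variant, that interval has nominal length at least $n/q$, so $n$ is admissible in it. Thus, given the shadows, such cells are fresh independently, each with probability at least $q/2$.

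Split $D$ into *batches*. A batch consists of the next $\lceil1/q\rceil$ cells of $D$. If the last of them lies in a shadow, we append the remaining cells of $D$ in the maximal such shadow. The batch ends at the right endpoint $e$ of that shadow, or of the last cell if there is no shadow. If too few cells remain, they form a final, incomplete batch.

The round $e$ is a stopping time when each $\omega_J$ is revealed at the start of $J$. Moreover, no shadow contains both $e$ and $e+1$. Hence, given everything revealed by $e$, each later cell lies in a shadow with probability at most $1/4$, by (3).

With probability at least $1/2$, at least half of the next $\lceil1/q\rceil$ cells therefore lie in no shadow. In that case, one of them is fresh with probability at least $1-e^{-1/4}>1/5$. So, given the past, each batch is the last one needed with probability at least $1/10$.

In the flat variant, a batch has at most $3/q$ cells and $q=x(n)$. This proves the tail bound.

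For the damped variant, let $K=30\log_2m$. We show by downward induction on the depth $d$ of $P$ that
$$\mathbb E[Z(D)]\le K^{k-d}/p_P(n)\tag{4}$$
for every fixed set $D$ of cells strictly inside $P$.

If $n$ is not admissible in $P$, then $P$ is not the root and contains fewer than $1/p_P(n)$ cells, so (4) holds. This covers $d=k$.

Otherwise, consider one batch. The maximal shadow $J$ that supplies its appended cells is a child of $P$. It has length $n'$ with conditional probability at most $p_P(n')$, and then $p_J(n)=p_P(n')\,q$. Given $J$, the appended cells are fixed and the variables strictly inside $J$ are still independent uniforms. By induction, the batch contributes at most
$$\frac2q+\sum_{n'}p_P(n')\,\frac{K^{k-d-1}}{p_P(n')\,q}\le\frac{3K^{k-d-1}\log_2m}{q}$$
to $Z(D)$ in conditional expectation. The expected number of batches needed is at most 10, which proves (4). Taking $P$ to be the root finishes the proof. ∎

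## Appendix B. Single-block Regret Analysis

**Proof of Lemma 5.** We bound $\sum(U-R_t)$ and $\sum(f_t^\star-U)$ separately.

Let $\mathcal V=[U-w,U]$ at the start of the block. Before the last executed round, every reported interval meets this set, so $\bar R_j\ge U-w-2c/\sqrt j$. Summing over instances gives
$$\sum_{t\in\mathcal J}(U-R_t)\le wm+2\Gamma+1 .$$
In the first block of an epoch, $wm\le2c^2\le2B$. Otherwise, let $j$ be the largest number of plays of an instance in the preceding block. Then $w\le4c/\sqrt j$ and $\Gamma'\ge cm/(2\sqrt j)$, so $wm\le8\Gamma'$.

Next, every $z\le1$ satisfies
$$z\le\frac{10c}{\sqrt N}+\sum_n\frac{10c}{\sqrt n}\,\mathbf 1\Big[z>\frac{7c}{\sqrt n}\Big],\tag{5}$$
where the sum is over powers of two in $[4c^2,N]$. Indeed, if $z>10c/\sqrt N$, the least power of two with $z>7c/\sqrt n$ satisfies $49c^2<n\le98c^2/z^2<N$.

Suppose that a fresh cell of $D_n$ is executed, and put $j=n/4$. The cell lies in a segment, so its drift is at most $c/\sqrt n$. The instance whose first $j$ rounds lie in the cell thus has $f^\star_{t_1}>U+6c/\sqrt n=U+3c/\sqrt j$. On $\mathcal E$, this gives $\bar R_j-2c/\sqrt j>U$, which empties $\mathcal V$.

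So at most $nZ(D_n)$ executed rounds lie in cells of $D_n$. Any other round with $f_t^\star>U+7c/\sqrt n$ lies in a cell that is not contained in a segment. A segment $I$ has at most $\min\{2n,|I\cap\mathcal J|\}\le\sqrt{2n|I\cap\mathcal J|}$ such executed rounds. By (5),
$$\sum_{t\in\mathcal J}(f_t^\star-U)\le10B+10\sum_n\Big(c\sqrt n\,Z(D_n)+c\sum_I\sqrt{2|I\cap\mathcal J|}\Big).$$
Adding the two bounds proves the lemma. ∎

## Appendix C. Proof of Theorem 1

Lemma 4(i) bounds the number of copies. Assume $c^2\bar L\le T$, since otherwise the regret bounds are trivial. Then every block has $m\le2T$. Put $\mathcal R=(c^2\bar L)^{1-\gamma}T^\gamma$.

Suppose that $\mathcal E$ holds and that an epoch starting at $t_0$ has so far stayed within one segment. Then every instance satisfies $|\bar R_j-f^\star_{t_0}|\le2c/\sqrt j$, so $f^\star_{t_0}\in\mathcal V$. Each epoch that ends in a restart thus crosses a segment boundary, and there are at most $\bar L$ epochs.

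Block lengths double, so the values of $B$ in an epoch of length $u$ sum to $O(c^2+c^{2-2\gamma}u^\gamma)$. By concavity, $\sum_{\text{blocks}}B=O(\mathcal R)$ on $\mathcal E$.

On $\mathcal E$, there are also only $O(\bar L\log T)$ nonempty sets $I\cap\mathcal J$. By Cauchy–Schwarz, the last terms in Lemma 5 sum to $\widetilde O(c\sqrt{\bar LT})=\widetilde O(\mathcal R)$. Each $\Gamma'$ is at most the $\Xi$ of the preceding block. Therefore, on $\mathcal E$,
$$\text{D-Reg}\le\widetilde O(\mathcal R)+O\Big(\sum_{\text{blocks}}\Xi\Big).$$

Now apply Lemma 4 conditionally on the history at the start of each block, using $c\sqrt n/x(n)=4B$.

In the flat variant, a union bound gives $\Xi=\widetilde O(B)$ for all blocks with probability at least $1-\delta$. This proves (b).

In the damped variant,
$$\mathbb E\Big[\sum_{\text{blocks}}\Xi\Big]\le\widetilde O\big((30\log_2(2T))^{k-1}\big)\ \mathbb E\Big[\sum_{\text{blocks}}B\Big].$$
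Outside $\mathcal E$, we have $\sum B\le2T^2$ and $\text{D-Reg}\le T$. Since $\delta\le T^{-2}$, this proves (a). ∎

## Appendix D. Proof of the Lower Bound

**Proof of Lemma 6.** Let $\mu=m/c^2$ and $\lambda=\mu^{2-4\gamma}\le1$. Define
$$w_1=\frac18\Big(\frac{cm}{B_0}\Big)^2=32c^2\mu^{2-2\gamma},\qquad\phi_1=\frac18,\qquad w_{j+1}=\frac18\Big(\frac{c\,\phi_jw_j}{B_0}\Big)^2 .$$
In (a), set $\phi_{j+1}=\phi_jw_{j+1}/(4w_j)$. In (b), keep $\phi_j=1/8$. Let $\mathcal N=\{2w_2,\dots,2w_{k+1}\}$ and $z_j=w_j/w_1$.

In (a), the recursion reads $z_{j+1}=16^{2-j}\lambda z_j^4$, so induction gives $z_j\ge16^{j-1}\lambda^{(4^{j-1}-1)/3}$. In (b), it reads $z_{j+1}=16\lambda z_j^2$, so $z_j\ge\lambda^{2^{j-1}-1}$. With $a$ as in Section 3, both cases give $z_j\ge\lambda^{a-1}=\mu^{2\gamma-2}$ for $j\le k+1$. Hence $w_j\ge32c^2$ for these $j$.

Call a round $s$ *$j$-busy* if at least $j$ threads contain both a round before $s$ and a round at or after $s+w_j$. No round is $(k+1)$-busy. Assuming that the lemma fails, we will produce one.

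*First level.* A thread of size $u<2w_1$ costs at least $uc/\sqrt{2w_1}$. So such threads contain at most $\Lambda\sqrt{2w_1}/c=m\Lambda/(2B_0)$ rounds in total.

In a thread of size $u\ge2w_1$, the rounds numbered $2,\dots,\lfloor u/2\rfloor$ are 1-busy, and there are at least $u/4$ of them. The number of 1-busy rounds is therefore at least $m/8$, in expectation in (a) and surely in (b).

*Next level.* Let $j\le k$ and $n=2w_{j+1}$. Suppose that $s$ is $j$-busy and $W_n(s)\le w_j$. The window extends to $s+w_j$, so some thread starts at a round $b\ge s$ and has its $\lceil n\rceil$-th round in $[b+n-1,\ s+w_j-1]$. This thread differs from the $j$ threads that started before $s$.

Every round in $(b,\ b+n/2-1]$ is then $(j+1)$-busy. There are at least $n/4$ such rounds, and all lie in $(s,s+w_j)$.

In (b), every $s$ has $W_n(s)\le B_0\sqrt n/c=\phi_jw_j/2\le w_j$. So induction produces a $(k+1)$-busy round.

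In (a), suppose that the expected number of $j$-busy rounds is at least $\phi_jm$. Since $\mathbb E[W_n(s)]\le\phi_jw_j/2$, Markov's inequality gives $\Pr[W_n(s)>w_j]\le\phi_j/2$. So, in expectation, at least $\phi_jm/2$ rounds $s$ are $j$-busy and have $W_n(s)\le w_j$.

Each such $s$ yields at least $n/4$ rounds that are $(j+1)$-busy, and each of those arises from at most $w_j$ values of $s$. Their expected number is thus at least $\phi_jmn/(8w_j)=\phi_{j+1}m$. As $\phi_{k+1}>0$, this is again a contradiction. ∎

Now draw the keys uniformly without replacement. Call a run *regular* if both of the following hold:

- no key is played before it has been returned;
- for every $t$, at most $k$ chains $b\le t$ have a key played after round $t$.

**Lemma 7.** Fix the windows and their types. For any learner as in Theorem 2, the run is regular with probability at least $1-3T^{-5}$.

**Proof.** The run of a $k$-copy reduction is always regular, because each instance follows a single chain. So consider an $S$-bit learner, and fix its random string.

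Until a key is guessed, the unrevealed keys are uniform among the strings not yet seen or played. A guess therefore occurs with probability at most $T\cdot T^2/(2^M-2T)\le2T^{-5}$.

Suppose that the second condition fails at $t$, for chains $b_1,\dots,b_{k+1}$. Let $t_j$ be the first round after $t$ in which a key of chain $b_j$ is played, and let $y_{b_j,i_j}$ be that key. Fix $t$, the triples $(b_j,i_j,t_j)$, a candidate memory state after round $t$, and all keys other than these $k+1$.

Replay the learner from the candidate state. In round $t_j$, record its play as the value of $y_{b_j,i_j}$. Answer each play using the fixed and recorded keys, treat all other strings as non-keys, and abort if an unrecorded key is needed.

If the fixed data describe the true run, the replay reproduces that run, because no key of chain $b_j$ is played or returned strictly between $t$ and $t_j$. So the $k+1$ keys must equal values that were computed without them. Given the other keys, this has probability at most $(2^M-T^2)^{-(k+1)}\le2^{-(M-1)(k+1)}$.

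A union bound over $t$, the triples, and the state gives probability at most
$$T\cdot T^{3(k+1)}\cdot2^S\cdot2^{-(M-1)(k+1)}\le T\,(2T^{-5})^{k+1}\le T^{-7}.\qquad∎$$

**Proof of Theorem 2.** Fix a window and the types of all earlier windows, and consider the run in which this window is plain. For each round $b$ of the window in which $\mathsf{new}$ is played, form a thread from $b$ and the later rounds of the window that play keys of chain $b$. Make all other rounds singletons. If the run is not regular, use singletons throughout. The resulting pattern has width at most $k$.

In a regular run, the $j$-th round of a thread on a chain plays $\mathsf{new}$ or a key of index at most $j$. This has two consequences.

1. The regret in the plain window is at least $\Lambda/8$.
2. Change the window to type $(s,n)$, keeping the same keys and random string. No key with an altered reward is played before round $s+W_n(s)$, so the two runs agree until then. The regret in the changed window is thus at least $cW_n(s)/(8\sqrt n)$.

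For (a), use $\lfloor L/2\rfloor\ge L/3$ windows, each of length at least $T/L\ge c^2$. There are then at most $L$ stationary pieces. By Lemma 7, irregular runs contribute at most $3T^{-4}\le B_0/2$ to $\mathbb E[\Lambda]$ and to $\mathbb E[cW_n(s)/\sqrt n]$.

Lemma 6(a) therefore provides a type for which the expected regret in the window is at least
$$\frac{B_0}{16}\ge\frac{c^2}{256}\Big(\frac T{c^2L}\Big)^{\alpha_k}.$$
Choose such types for the windows one after another. The choices depend only on the law of the run, so they are fixed in advance. Summing over windows and fixing the keys by averaging proves (a).

For (b), use one window. By Lemma 6(b), whenever the plain run is regular, one of at most $1+kT\le T^2$ fixed types gives regret at least $B_0/8$. Some type therefore does so with probability at least $(1-3T^{-5})/T^2\ge1/(2T^2)$. Fixing the keys by averaging proves (b). ∎

## Appendix E. Proof of Theorem 3

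As before, let $\mathcal E$ be the event that all instances obey Assumption 1.

**Lemma 8.** On $\mathcal E$, let $J$ be the first $n$ rounds of a guarded run. For every $t\in J$, the average reward on $J$ is within $c/\sqrt n+7\Delta_J$ of $f_t^\star$.

**Proof.** Let $\varepsilon=\Delta_J$. We may assume $\varepsilon<1$. Consider an instance with $j$ rounds in $J$, the first being $t_1$.

If $\varepsilon\le c/\sqrt j$, all its intervals contain $f^\star_{t_1}$. It is then the last instance in $J$, and $j|\bar R_j-f^\star_{t_1}|\le c\sqrt n$.

Otherwise, $i=\lfloor c^2/\varepsilon^2\rfloor$ satisfies $1\le i\le j-1$ and $c/\sqrt i\le\sqrt2\,\varepsilon$. The $i$-th interval contains $f^\star_{t_1}$ and meets the $(j-1)$-th. Hence $|\bar R_j-f^\star_{t_1}|\le1/j+3c/\sqrt i\le6\varepsilon$.

Averaging over instances and using $|f^\star_{t_1}-f_t^\star|\le\varepsilon$ proves the lemma. ∎

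**Proof of Theorem 3.** Assume $c^2\le T$, since otherwise the bound is trivial.

We first bound the guesses. The first window of a phase has $Y=0$. For a later window, let $\varepsilon$ be the drift over it and its predecessor. The predecessor consists of at most two guarded runs, so on $\mathcal E$ Lemma 8 gives
$$v\ge f_\tau^\star-c\sqrt{2/m}-8\varepsilon,\qquad A_n\le f_\tau^\star+c/\sqrt n+7\varepsilon .$$
Thus $Y\le15\varepsilon$, and the values recorded in a phase sum to at most $30\Delta$. Every guess therefore satisfies $\widehat\Delta\le1+60\Delta$. Since $Y\le1$, we also have $\widehat\Delta\le2T$, so there are $O(\log T)$ phases.

We now bound the regret of one phase. For a complete window $\mathcal W$ and $t\in\mathcal W$, let $u(t)$ count the rounds from $t$ to the end of its segment or of $\mathcal W$, whichever comes first. Define
$$X=\big[f_\tau^\star-v-4c/\sqrt{u(\tau)}\big]_+\in[0,1].$$
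On $\mathcal E$, the instance started at $\tau$ survives $u(\tau)$ rounds and has $A_{u(\tau)}\ge f^\star_\tau-c/\sqrt{u(\tau)}$. So $X\le Y$.

Let $\bar X$ be the expectation of $X$ given the history before the window. Since $\tau$ is uniform,
$$\sum_{t\in\mathcal W}(f_t^\star-v)\le m\bar X+8c\sum_I\sqrt{|I\cap\mathcal W|}.\tag{6}$$
The conditional expectation of $e^{-X}$ is at most $e^{-\bar X/2}$. By Ville's inequality and a union bound, with probability at least $1-\delta$, every phase satisfies $\sum\bar X\le2\sum X+\widetilde O(1)$. On $\mathcal E$, we also have $\sum X\le\sum Y\le\widehat\Delta+1$.

The sums $\sum_{t\in\mathcal W}(v-R_t)$ telescope to at most $m$ over a phase, and an incomplete last window costs at most $m$. Summing (6) and applying Cauchy–Schwarz, the regret of the phase is at most
$$\widetilde O(m\widehat\Delta)+8c\sqrt{(\bar L+T/m)\,T}=\widetilde O\big((c^2\widehat\Delta)^{1/3}T^{2/3}+c\sqrt{\bar LT}\big).$$
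Summing over phases, and using $\widehat\Delta\le1+60\Delta$ and (1), proves the theorem. ∎
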